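# Learning Mixtures of Ising Models in Polynomial Time at Every Temperature

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the problem of learning a mixture of $K$ Ising models on $p$ variables from unlabeled samples. Each component has its own unknown graph, and the only assumption is a bound $\lambda$ on its $\ell_1$-width. For every fixed $K$ and $\lambda$, we give an algorithm that runs in time polynomial in $p$ and $1/\varepsilon$ and returns a mixture of the same kind within total variation distance $\varepsilon$. It needs no separation, minimum weight, degree bound, high temperature condition or initialization, and it never computes a partition function. The algorithm groups the samples by multicalibration and reads the interactions from the calibrated predictions. The main ingredient of the analysis is a rigidity theorem: calibration against polynomials of *constant* degree forces each prediction to have the algebraic form of a $K$-component mixture, to *inverse polynomial* accuracy, outside a bounded set of coordinates.

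# 1 Introduction

The Ising model is the basic graphical model for binary data. A single model can be learned in polynomial time at any constant temperature (Bresler, 2015; Vuffray et al., 2016). For this it suffices that the total strength of the interactions at each vertex, called the width, is bounded (Klivans and Meka, 2017; Wu et al., 2019). Data from several subpopulations are instead described by a mixture, in which each subpopulation has its own graph and the labels are hidden. Mixtures of a fixed number of product distributions (Feldman et al., 2008) or Gaussians (Moitra and Valiant, 2010) can be learned in polynomial time without separation. To our knowledge, the corresponding question for Ising models of bounded width has been open, even for two components.

There are three obstacles. First, the parameters are not identifiable. If $u,v,u',v'$ are linear forms in $x_2,\dots,x_p$, then
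$$e^{(1+x_1)u+(1-x_1)v}+e^{(1+x_1)u'+(1-x_1)v'}$$
does not change when $v$ and $v'$ are exchanged. Second, sampling and counting are intractable at low temperature (Sly and Sun, 2014), so candidates cannot be compared by their likelihoods or moments. Third, the local field at a vertex can depend on all the other variables, and it enters through an exponential. Approximating the exponential uniformly to accuracy $1/p$ requires polynomials of unbounded degree, and hence superpolynomially many moments.

We overcome these obstacles and prove that, for a constant $C=C(K,\lambda)$,
$$(p/\varepsilon)^{C}\ \text{ samples and operations suffice to find a mixture }\widehat P\text{ with }\ d_{\rm TV}(P,\widehat P)\le\varepsilon. \tag{1.1}$$

The method has a clustering step and an estimation step. For each small set $S$ of vertices, it partitions the configurations outside $S$ into cells, so that inside a cell the spins on $S$ are uncorrelated with low degree polynomials of the other spins. It then fits a mixture to the law of the spins on $S$ in each cell, and joins the local fits by local search.

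The analysis has to explain why a local fit exists, since a cell averages over many values of the local fields. We approximate the exponential with an error that is small *relative to the distance* from a finite set of points, which is possible in constant degree. A theorem on piercing unions of intervals supplies a suitable finite set, even though the parameters are not identifiable.

One line of earlier work treats mixtures of graphical models under structural assumptions. Meilă and Jordan (2000) fit mixtures of trees by EM. Anandkumar et al. (2012) give a spectral method that needs sparse separators, rank conditions and a vertex that is isolated in every component. Gordon et al. (2023) treat mixtures of Bayesian networks on a known graph under a separation condition. Miao et al. (2023) study local identifiability of Ising mixtures; see also Sood and Shah (2026) on mixtures of exponential families. If computation is ignored, polynomially many samples are known to suffice (Devroye et al., 2020; Ashtiani et al., 2018).

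A second line of work provides several of our tools. Multicalibration is due to Hébert-Johnson et al. (2018), and Gollakota et al. (2023) use a related notion to learn single-index models. Searching for a gap among several scales follows Moitra and Valiant (2010). Removing components one at a time by difference operators is a discrete version of a device of Liu and Moitra (2021). Our rank arguments for multilinear monomials are close to those of Feldman et al. (2008), Chen and Moitra (2019) and Gordon and Schulman (2022).

We use the following notation. A *subcube* of $\{0,1\}^S$ is obtained by fixing some coordinates. Their number is its codimension, and the other coordinates are *free*. For functions on a cube, $\|\cdot\|$ and $\operatorname{dist}$ refer to the supremum norm, and $\partial_jf(y)=f(y+e_j)-f(y)$ for $y_j=0$. An *exponential sum of length $r$* is a function $\sum_{\mu\le r}c_\mu e^{\langle s_\mu,y\rangle}$. Its frequencies $s_\mu$ always have bounded entries, but its real coefficients are unrestricted. A *$\delta$-matching* of a symmetric matrix is a set of disjoint pairs of indices whose entries are at least $\delta$ in absolute value. The letter $C$ denotes constants that may change from line to line. They depend on $K$, $\lambda$ and other quantities that are held fixed, such as $|S|$, but never on $p$, the accuracy parameters or the unknown model. Running time counts operations on real numbers.

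Section 2 describes the model and the algorithm. Section 3 states the guarantees, and Section 4 discusses their limits. All proofs are in the appendix.

# 2 Methodology

## 2.1 Mixtures of Ising Models

An Ising model on $\{\pm1\}^p$ has density $e^{E(x)}/Z$, with energy
$$E(x)=\sum_{i<j}J_{ij}x_ix_j+\sum_ih_ix_i .$$
The coupling matrix $J$ is symmetric with zero diagonal. The *width* is $\max_i(|h_i|+\sum_j|J_{ij}|)$. We observe independent samples from $P=\sum_{a\le K}w_aP_a$, where $P_a$ has parameters $(J_a,h_a)$ and width at most $\lambda$. Under each $P_a$, and so under $P$, every assignment to a bounded set of vertices has conditional probability at least $1/C$ given the other vertices.

Fix a set $S$ and put $y=(x_S+1)/2$ and $z=x_{-S}$. Under component $b$, the law of $y$ given $z$ is proportional to the *term*
$$F_{b,t_b}(y)=W_b(y)e^{\langle t_b,y\rangle},\qquad W_b(y)=\exp\Big(\sum_{i<j}A_{b,ij}y_iy_j\Big). \tag{2.1}$$
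Here $A_b=4J_b$ on $S$, and each local field $t_{b,j}$ is an affine function of $z$ whose coefficients have bounded $\ell_1$ norm. If the width is at most $2\lambda$, all entries of $A_b$ and $t_b$ lie in $[-L,L]$, where $L=8\lambda$.

We handle nonidentifiability by setting aside a bounded set $H$ of vertices. Given $x_H$, the *effective field* of component $a$ at $j\notin H$ is $h_{a,j}+\sum_{i\in H}J_{a,ij}x_i$.

**Definition 2.1.** A family of Ising models is *$(H,M,\delta,\nu)$-regular* if every pair $a,b$ satisfies one of the following on the vertices outside $H$.

1. $J_a-J_b$ has a $\delta$-matching of size $M$.
2. All entries of $J_a-J_b$ are less than $\nu$ in absolute value. Moreover, for each $x_H$, the effective fields of $a$ and $b$ either differ by at least $\delta$ at $M$ vertices or differ by less than $\nu$ at every vertex.

For $\nu\le\delta/2$, the second alternative is an equivalence relation, whose blocks we call *classes*. Given $x_H$, closeness of the effective fields divides each class into *types*. We *idealize* the family as follows. Outside $H$, give each class the couplings of one of its members. For each $x_H$, give each type the effective fields of one of its members. This changes every energy by at most $p^2\nu$. Given $x_H$, each type becomes a single Ising model of width at most $2\lambda$.

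**Lemma 2.2.** For all $K,M$ there is $R$ with the following property. Let $\delta_0,\dots,\delta_R>0$ satisfy $\delta_{l+1}\le\delta_l/(4p)$. For any $K$ weighted Ising models there are $l<R$ and $H$ with $|H|\le R$ such that the family is $(H,M,\delta_l,\delta_{l+1})$-regular and no weight lies in $[\delta_{l+1},\delta_l)$.

## 2.2 Calibration

Let $\mathbf 1_y$ be the indicator vector of $y\in\{0,1\}^S$. The clustering step is the following form of multicalibration.

**Lemma 2.3.** Fix $|S|$ and a degree $D$, and suppose the values of $z$ are divided into $n_0$ efficiently computable parts. With $(pn_0/\eta)^C$ samples and operations, and with probability at least $1-\eta$, one can find disjoint cells $c$ and vectors $v_c\in[0,1]^{\{0,1\}^S}$ as follows. Each cell lies in one part, the cells have total probability at least $1-\eta$, and
$$\big\|\mathbb E[\phi(z)(\mathbf 1_y-v_c)\mid z\in c]\big\|\le\eta \tag{2.2}$$
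for every cell $c$ and every monomial $\phi$ of degree at most $D$.

## 2.3 The Algorithm

Table 1 gives the outline, and Appendix A specifies each step. To *guess* means to branch over all possibilities, with real numbers taken from a polynomially fine grid. Each branch guesses a bounded number of vertices and real numbers, so there are polynomially many branches.

Table 1: The learning algorithm

| |
|---|
| **Input**: samples from $P$, and $K,\lambda,\varepsilon$. |
| **Step 1**: Guess the scale $l$ and the set $H$ of Lemma 2.2, and the number of classes. |
| **Step 2**: Until all classes are known, do the following on fresh samples with $x_H=(1,\dots,1)$. |
| (a) Guess a bounded set $S_0$ that distinguishes the classes, and their couplings on it. |
| (b) For each $S\supset S_0$ of a fixed size, calibrate and fit the vectors $v_c$. This gives a local estimate of some unknown class. |
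| (c) Guess an unknown class and join its local estimates. Guess a bounded set covering the remaining errors, add it to $H$, and declare the class known. |
| **Step 3**: Estimate the effective fields for every $x_H$. Guess the remaining parameters and the numbers $w_a/Z_a$. |
| **Step 4**: Select the branch with the best block pseudolikelihood. Output its components, weighted by their average posterior probabilities. |

# 3 Statistical Guarantee

We first state three deterministic facts about mixtures, and then apply them to the algorithm.

## 3.1 Population-Based Analysis

The central result concerns terms of the form (2.1). Their local fields may have any joint distribution, and the label may depend on those fields in any way.

**Theorem 3.1** (*Rigidity*)**.** For all $K,L$ there is $\bar h$ such that, for every $m\ge\bar h$, there is $D$ with the following property. Let $|S|=m$, $k\le K$ and $0<\theta\le1/D$. Let $A_1,\dots,A_k$ have entries in $[-L,L]$, and let $\mathcal L$ be a space of functions on $\{0,1\}^S$ of dimension at most $K+1$. Let $\mu_1,\dots,\mu_k$ be nonnegative measures of total mass one on the arrays $\mathbf t=(t_1,\dots,t_k)\in[-L,L]^{k\times S}$. Suppose that
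$$\operatorname{dist}\Big(\sum_b\int\phi(\mathbf t)F_{b,t_b}\,d\mu_b(\mathbf t),\ \mathcal L\Big)\le\theta^D \tag{3.1}$$
for every monomial $\phi$ of degree at most $D$.

Then there are $f\in\mathcal L$ with $\|f\|=1$, an array $\mathbf t$, and a set of at most $\bar h$ coordinates with the following property. On every subcube that fixes these coordinates, $f$ is within $\theta$ of a combination $\sum_bc_bF_{b,t_b}$ with $|c_b|\le\theta^{-D}$.

It is essential that $D$ does not depend on $\theta$ and that $\bar h$ does not depend on $m$. The next lemma shows that different classes cannot imitate each other.

**Lemma 3.2** (*Independence*)**.** There is $M_0=M_0(K)\ge3K$ such that the following holds for $\delta\le1/2$. Consider a linear combination $f=\sum_\beta f_\beta$ of at most $3K$ terms on a cube of bounded dimension, where the terms in $f_\beta$ share a coupling matrix $A_\beta$. Suppose that $A_\beta-A_0$ has a $\delta$-matching of size $M_0$ for every $\beta\ne0$.

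(a) We have $\|f_0\|\le\delta^{-C}\|f\|$.

(b) If the fields of any two terms of $f_0$ differ by at least $\delta$ in $M_0$ coordinates, then every coefficient of $f_0$ is at most $\delta^{-C}\|f\|$ in absolute value.

Conditional laws alone do not reveal the weights of components that barely overlap. They do certify a fit once the weights are re-estimated.

**Lemma 3.3** (*Certification*)**.** There are constants $m_2,C$ such that the following holds for $\varepsilon\le1/2$. Let $P$ and $Q=\sum_bw'_bQ_b$ be mixtures of at most $K$ Ising models of width at most $\lambda$, and put $\pi_b=w'_bQ_b/Q$. Suppose that
$$\mathbb E_P\,d_{\rm TV}\big(P(\cdot\mid x_{-S}),Q(\cdot\mid x_{-S})\big)\le(\varepsilon/p)^C\quad\text{for all }|S|\le m_2.$$
Then $d_{\rm TV}\big(P,\sum_b\mathbb E_P[\pi_b]\,Q_b\big)\le\varepsilon$.

## 3.2 Sample-Based Analysis

Put $M_1=M_0+3\bar h$ and $m=(K^2+6K)M_1$. The following condition describes the state of the algorithm in Step 2(b).

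**Condition 3.4.** The data come from a mixture of at most $K$ Ising models of width at most $2\lambda$, with weights at least $\delta/C$. The components form classes with common coupling matrices $J_\beta$. We are given a set $S_0$ that contains a $\delta$-matching of size $M_1$ of $J_\beta-J_{\beta'}$ for all $\beta\ne\beta'$, and we are given each $J_\beta$ on $S_0$ to accuracy $\delta/10$. For some classes, called *known*, we are given every entry of $J_\beta$ to accuracy $3\xi$. At least one class is unknown.

**Lemma 3.5** (*Local Decoding*)**.** There is $C_1$ such that the following holds under Condition 3.4 when $\delta\le1/C_1$ and $\xi\le\delta^{C_1}/p$. Given $S\supset S_0$ with $|S|=m$, one can find an unknown class $\beta$ and a matrix $J'$ on $S$ such that $J'-J_\beta$ has no $\xi$-matching of size $M_1$. This takes $\xi^{-C}$ samples and operations and fails with probability at most $p^{-m-1}$.

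**Lemma 3.6** (*List Recovery*)**.** With $(p/\varepsilon_0)^C$ samples and operations, Steps 1–3 produce a list of functions $\sum_{b\le K}c_be^{E_b}$, where $c_b\ge0$ and each $E_b$ has width at most $\lambda$. With probability at least $2/3$, one of them, after normalization, is within total variation distance $\varepsilon_0$ of $P$.

## 3.3 Accuracy and Running Time

**Theorem 3.7.** For all $K\ge1$ and $\lambda>0$ there are a constant $C$ and an algorithm with the following guarantee. Let $P$ be any mixture of at most $K$ Ising models on $\{\pm1\}^p$ of width at most $\lambda$, and let $\varepsilon,\alpha\in(0,1/2]$. The algorithm uses $(p/\varepsilon)^C\log(1/\alpha)$ samples and operations. It outputs the weights and parameters of a mixture $\widehat P$ of at most $K$ Ising models of width at most $\lambda$. With probability at least $1-\alpha$, we have $d_{\rm TV}(P,\widehat P)\le\varepsilon$.

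**Remark 3.8.** The proof of Lemma 3.6 also recovers parameters in the form of a list. One candidate contains all components of weight at least $\varepsilon_0/p^3$, with every coupling and field accurate to $\varepsilon_0/p^3$. This holds even when the mixture is not identifiable.

# 4 Discussion

Theorem 3.7 shows that bounded width, the standard assumption for learning one Ising model efficiently, also suffices for any fixed number of them. The result is qualitative. The exponent $C(K,\lambda)$ comes from Ramsey's theorem and compactness, and the algorithm is not practical. Some growth of the exponent with $K$ is expected, because a noisy parity on $\log_2K$ bits is a mixture of at most $K$ product distributions with bounded fields. Its correct order, and whether it must depend on $\lambda$, remain open.

# APPENDIX

Appendix A analyzes the algorithm. Appendix B proves the rigidity theorem, and Appendix C proves the supporting lemmas.

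# A Proof of Theorem 3.7

Run the algorithm of Lemma 3.6 $O(\log(1/\alpha))$ times and join the lists. For a candidate $Q$, consider the block pseudolikelihood loss (Besag, 1975)
$$\sum_{|S|\le m_2}\mathbb E_P[-\log Q(x_S\mid x_{-S})].$$
Each integrand lies in $[0,C]$ and can be computed without normalizing $Q$. Estimate every loss to accuracy $\varepsilon_0$ on fresh samples, and select the smallest.

The excess loss over $P$ is a sum of conditional Kullback–Leibler divergences. Conditional probabilities are at least $1/C$, so each divergence is at most $C\,d_{\rm TV}(P,Q)$. The selected candidate therefore has excess loss at most $Cp^{m_2}\varepsilon_0$. Take $\varepsilon_0=(\varepsilon/p)^C$ with $C$ large. By Pinsker's inequality, Lemma 3.3 applies with accuracy $\varepsilon/2$.

Finally, $\pi_b=c_be^{E_b}/\sum_ac_ae^{E_a}$ is computable. Output the components of $Q$, weighted by empirical means of the $\pi_b$ that are accurate to $\varepsilon/K$. ∎

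## A.1 Proof of Lemma 3.5

Let $D$ be given by Theorem 3.1. By Lemma 3.2(a), there is $\theta_1=\delta^C\le1/D$ such that, on every subcube of $\{0,1\}^S$ of codimension at most $2\bar h$:

$(*)$ A combination of at most $K$ terms from unknown classes that has norm at least $1/2$ is at distance at least $4\theta_1$ from every combination of at most $2K$ terms from known classes.

Put $\eta_1=\delta^2\theta_1^D$, and choose $C_1$ so that $p\xi\le\eta_1$. Let $\theta=\xi^{C_2}$ for a large constant $C_2$, and let $\eta=\theta^{D+1}$.

**The procedure.** For each known class $\beta$ and each $j\in S$, round the estimate of $\sum_{i\notin S}J_{\beta,ij}x_i$ to a multiple of $p\xi$. Apply Lemma 2.3 to the partition defined by these values. Then search over:

- the cells $c$ and the subcubes $Q$ of codimension at most $2\bar h$;
- matrices $J'_\beta$ with entries in $[-2\lambda,2\lambda]$ that are within $\delta/8$ of the given values on $S_0$;
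- combinations $\sum_\beta f'_\beta$ of at most $K$ terms, where $f'_\beta$ uses $J'_\beta$, with fields in $[-L,L]$ and coefficients bounded by $\theta^{-D}$.

Real parameters range over a grid of mesh $\theta^{D+2}$. Return $(\beta,J'_\beta)$ if $\beta$ is unknown and, on $Q$,
$$\Big\|v_c-\sum_{\beta'} f'_{\beta'}\Big\|\le2\theta,\qquad\|f'_\beta\|\ge\sqrt\theta. \tag{A.1}$$

**Every cell has a true fit.** Condition on a cell $c$. Let $\mu_b$ be the law of $\mathbf t(z)$ restricted to the event that the label is $b$, multiplied by $1/\sum_yF_{b,t_b}(y)$. Then
$$\mathbb E[\phi(\mathbf t)\mathbf 1_y\mid c]=\sum_b\int\phi\,F_{b,t_b}\,d\mu_b .$$
A monomial in $\mathbf t$ of degree at most $D$ is a combination of monomials in $z$ with coefficient sum at most $C$. By (2.2), the left side is thus within $C\eta$ of $\mathbb E[\phi\mid c]\,v_c$. The total mass of the $\mu_b$ lies in $[1/C,C]$, so Theorem 3.1 applies with $\mathcal L=\operatorname{span}(v_c)$. It gives a set $H_c$ of at most $\bar h$ coordinates. On each subcube that fixes $H_c$, the vector $v_c$ is within $\theta$ of a combination $\sum_\beta f_\beta$ with the true couplings and with coefficients bounded by $\theta^{-D}$.

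**The search succeeds.** Some cell $c$ gives conditional probability at least $\delta/C$ to the unknown classes. On this cell, the fields of each known component vary by at most $Cp\xi$. Let $\mathcal K$ be the span of the known components' terms at one point of the cell.

Keep only the measures of the unknown components and normalize them. The sum in (3.1) is then within $C\eta_1/\delta$ of $\mathcal K+u\,v_c$ for some $|u|\le C/\delta$. Note that $C\eta_1/\delta\le\theta_1^D$. If $\operatorname{dist}(v_c,\mathcal K)\le\eta_1$, Theorem 3.1 would apply with $\mathcal L=\mathcal K$ and accuracy $\theta_1$. Its conclusion would contradict $(*)$ on a subcube where $f$ attains its norm. Hence $\operatorname{dist}(v_c,\mathcal K)>\eta_1$.

Now apply the theorem with $\mathcal L=\mathcal K+\operatorname{span}(v_c)$ and accuracy $\theta_1$. It gives a unit vector $f\in\mathcal K+u\,v_c$, and necessarily $|u|\le1/\eta_1$. Let $Q$ be the subcube through a maximizer of $|f|$ that fixes $H_c$ and the coordinates supplied by the theorem. On $Q$, the function $f$ is within $\theta_1$ of a combination $F$ of unknown terms. Therefore $F-u\sum_{\beta\text{ unknown}}f_\beta$ is within $\theta_1+\theta/\eta_1\le2\theta_1$ of a combination of known terms. By $(*)$, some unknown $f_\beta$ has norm at least $2\theta_1\eta_1/K\ge2\sqrt\theta$. After rounding to the grid, the true fit satisfies (A.1).

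**Every answer is correct.** Suppose (A.1) holds. Fix the coordinates in $H_c$ as well, keeping a maximizer of $|f'_\beta|$. On the resulting subcube, of codimension at most $3\bar h$, the returned fit and the true fit differ by at most $3\theta$.

For $\beta'\ne\beta$, both $J'_\beta-J_{\beta'}$ and $J'_\beta-J'_{\beta'}$ have a $\delta/2$-matching of size $M_0$ among the free coordinates. If $J'_\beta-J_\beta$ had a $\xi$-matching of size $M_1$, then $M_0$ of its pairs would also be free. Lemma 3.2(a) would give $\sqrt\theta\le3\xi^{-C}\theta$, which is false for large $C_2$. ∎

## A.2 Proof of Lemma 3.6

If $p$ is below a constant, list a grid of all parameters. Otherwise, apply Lemma 2.2 with
$$M=(6K+1)M_1,\qquad\delta_0=\varepsilon_0/p^3,\qquad\delta_{l+1}=(\delta_l/p)^{C_3}.$$
We follow the branch on which all guesses are correct. Put $\delta=\delta_l$, and let $\xi$ be a large constant power of $\delta/p$.

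The branch uses $(p/\delta)^C$ samples, with an exponent that does not depend on $C_3$. Deleting the components of weight below $\delta_{l+1}$ and idealizing the rest changes $P$ by at most $Cp^2\delta_{l+1}$ in total variation. For large $C_3$, we may therefore assume that the samples come from the idealized mixture, at a cost of $1/10$ in probability.

Step 2 will add at most $6KM_1$ vertices to $H$. Every separating matching or vertex set of Definition 2.1 thus retains size at least $M_1$. Fixing further vertices does not change the field differences within a class. Every type keeps conditional weight at least $\delta/C$, and conditioning costs only a constant factor in samples.

**Couplings.** In each round, guess $S_0$ with $|S_0|\le K^2M_1$, and the couplings on it, so that Condition 3.4 holds. Lemma 3.5 labels every $S\supset S_0$ of size $m$ with an unknown class and gives a matrix $J^S$.

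Some unknown class $\beta$ has the property that every set of $6M_1$ vertices lies in a set $S$ labeled $\beta$. Otherwise, choose a counterexample for each unknown class. A set $S$ containing $S_0$ and all these counterexamples could have no label.

Guess this $\beta$ and start with $\widehat J=0$. While some $S$ labeled $\beta$ contains $2M_1$ disjoint pairs on which $|J^S-\widehat J|>2\xi$, overwrite those entries of $\widehat J$ with those of $J^S$. Call an entry wrong if its error is at least $\xi$. The matrix $J^S$ is wrong on at most $M_1-1$ of the pairs, and $\widehat J$ was wrong on all the others. Each update thus reduces the number of wrong entries, so there are at most $p^2$ updates.

At the end, $\widehat J-J_\beta$ has no $3\xi$-matching of size $3M_1$, since a set labeled $\beta$ that contained it would permit another update. The at most $6M_1$ vertices of a maximal $3\xi$-matching therefore cover all errors of size $3\xi$ or more. Guess them and add them to $H$. Class $\beta$ is now known, and all classes are known after at most $K$ rounds.

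**Fields.** Fix an assignment to the final set $H$. Guess the class of each type, a bounded set $S$ that separates all pairs of types as in Lemma 3.2, and the effective fields on $S$ to accuracy $\xi$. The conditional law $q_\tau(\cdot\mid z)$ of each type $\tau$ is then known to accuracy $Cp\xi$.

By Lemma 3.2(b), the matrix with columns $q_\tau(\cdot\mid z)$ has smallest singular value at least $\delta^C$ for every $z$. The pseudoinverse of its estimate gives functions $\psi_\tau(y,z)$, bounded by $\delta^{-C}$, such that
$$\sum_y\psi_\tau(y,z)\,q_{\tau'}(y\mid z)=\mathbb 1\{\tau=\tau'\}\pm p\xi\delta^{-C}.$$
For a bounded function $g$, the mean of $\psi_\tau(y,z)\sum_{y'}q_\tau(y'\mid z)g(y',z)$ is therefore $w_\tau\mathbb E_\tau g\pm p\xi\delta^{-C}$. Here $w_\tau\ge\delta/C$ is the weight of the type. The identity
$$e^{2h_{\tau,j}}=\frac{\mathbb E_\tau\big[\mathbb 1\{x_j=1\}\exp(-2\sum_{i\notin H}J_{\tau,ij}x_i)\big]}{\mathbb E_\tau[\mathbb 1\{x_j=-1\}]}$$
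then yields every effective field to accuracy $\delta^2$.

**Assembly.** Guess the type of each original component for each $x_H$. Effective fields are affine in $x_H$, so they determine $h_{a,j}$ and $J_{a,ij}$ for $i\in H$ and $j\notin H$. Guess the parameters inside $H$. All parameters are now accurate to $\delta\le\delta_0$.

Rescale any component whose width exceeds $\lambda$ to width $\lambda$. Each energy is then accurate to $Cp^2\delta_0$. Finally, guess $\log(w_a/Z_a)$ to accuracy $\delta_0$, in a range of length $Cp+\log(1/\delta)$. This candidate is within $\varepsilon_0$ of $P$. ∎

# B Proof of Theorem 3.1

## B.1 Three Lemmas on Exponential Sums

Let $\mathsf S_i$ be the shift $f(y)\mapsto f(y+e_i)$. It multiplies the coefficient of $e^{\langle s,y\rangle}$ by $e^{s_i}$. Hence, for distinct coordinates $j_1,\dots,j_r$,
$$\prod_{\mu\le r}\big(\mathsf S_{j_\mu}-e^{s_{\mu,j_\mu}}\big)\ \text{ annihilates every sum with frequencies }s_1,\dots,s_r. \tag{B.1}$$
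Write $\|f\|_I$ for the maximum of $|f(y)|$ over the points $y$ supported in $I$.

**Lemma B.1.** Given frequencies $s_1,\dots,s_r$ on a bounded set $G$, there is $I_0\subset G$ with $|I_0|\le r^2$ such that the following holds. For bounded $t$ and $u$, every $f=\sum_\mu c_\mu e^{\langle s_\mu+t,y\rangle}$ and every $i\notin I_0$,
$$\|f\|\le C\|f\|_{I_0},\qquad\|f\|_{I_0}\prod_\mu|u-s_{\mu,i}-t_i|\le C\|(\mathsf S_i-e^u)f\|_{I_0}.$$

*Proof.* For the first inequality we may take $t=0$. Consider the vectors $(e^{\langle s_\mu,y\rangle})_\mu\in\mathbb R^r$. By (B.1), each is a bounded combination of those for which $y$ has fewer than $r$ ones. Among the latter, choose a basis of their span with maximal volume. By Cramer's rule, it represents the others with coefficients in $[-1,1]$. Let $I_0$ be the union of the supports of the chosen points.

It follows that $\|\mathsf S_if\|_{I_0}\le\|f\|\le C\|f\|_{I_0}$ for all such $f$. The polynomial $\chi(X)=\prod_\mu(X-e^{s_{\mu,i}+t_i})$ satisfies $\chi(\mathsf S_i)f=0$. Division by $X-e^u$ gives $\chi(e^u)f=\chi_1(\mathsf S_i)(\mathsf S_i-e^u)f$, where $\chi_1$ has bounded coefficients. This proves the second inequality. ∎

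**Lemma B.2.** Given $r$, $M$ and a bound on the frequencies, there is $M'$ with the following property. For every exponential sum $g$ of length $r$ on a cube of dimension at least $M'$, there is a subcube of dimension $M$ on which $g$ has constant sign and $|g|\ge\|g\|/C$.

*Proof.* Assume $\|g\|\neq0$. Reflect coordinates and rescale so that $g(0)=\|g\|=1$. Put $R=r(M+1)$ and fix $\epsilon>0$. By Ramsey's theorem, if $M'$ is large, there is a set $U$ of $R+r$ coordinates such that $g(y)=\varphi(|y|)\pm\epsilon$ for all $y$ supported in $U$. Here $|y|$ is the number of ones, $\varphi(0)=1$ and $|\varphi|\le1$. By (B.1), the sequence $\varphi$ satisfies, up to error $C\epsilon$, a linear recurrence of order $r$ whose roots lie in $[1/C,C]$.

An exact solution with $\varphi(0)=1$ extends to a nonzero real exponential polynomial of order $r$. By Rolle's theorem, it has at most $r-1$ real zeros. It therefore has a strict constant sign on one of the $r$ intervals $[l(M+1),\,l(M+1)+M]$, $0\le l<r$. By compactness of the set of roots and sequences, for small $\epsilon$ the approximate solution also has constant sign on one of these intervals, with absolute value at least $1/C$ for a constant independent of $\epsilon$. Fix $l(M+1)$ coordinates of $U$ to one, leave $M$ others free, and fix the rest to zero. ∎

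The third lemma uses a theorem of Alon (1998): *if a finite family of sets, each a union of at most $e$ closed intervals of the line, has no $n+1$ pairwise disjoint members, then some set of at most $2e^2n$ points meets every member.* By compactness, the same holds for infinite families inside a bounded interval.

**Lemma B.3** (*Piercing*)**.** Given $r,d$, put $q_0=(d+1)r$, $M_2=r^2+q_0$ and $N=(r+2)q_0+1$. Let $|G|=M_2$. On $\{0,1\}^G$, let $\mathcal G$ be the span of $r$ exponentials, and let $\mathcal V$ be any space of dimension at most $d$.

Call $(t,\rho)\in[-2L,2L]^G\times(0,\kappa_0]^G$ a *witness* if there are $g\in\mathcal G$ with $\|g\|=1$ and a function $\gamma$ with $\gamma(0)=1$ such that
$$|\partial_j\gamma|\le\rho_j^N\ \text{ for all }j,\qquad\operatorname{dist}\big(\gamma\,g\,e^{\langle t,y\rangle},\mathcal V\big)\le\min_j\rho_j^N.$$
If $\kappa_0$ is a small constant, there is a set $\mathcal A\subset[-C,C]$ with $|\mathcal A|\le C$ such that every witness has a coordinate $j$ with $\operatorname{dist}(t_j,\mathcal A)\le\rho_j$. The constants do not depend on $\mathcal V$.

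*Proof.* Let $s_\mu$ be the frequencies of $\mathcal G$. To a witness, associate the union over $j$ and $\mu$ of the intervals with center $t_j+s_{\mu,j}$ and radius $\rho_j$. We show that there are no $(d+1)M_2!$ witnesses whose sets are pairwise disjoint. Alon's theorem then gives a bounded piercing set, and its translates by the numbers $-s_{\mu,j}$ form $\mathcal A$.

Suppose there are that many. Then $d+1$ of them, written $(t^l,\rho^l,g_l,\gamma_l)$, have radii that are nondecreasing in one common order of $G$. Take $I_0$ from Lemma B.1.

*Claim.* Let $f_l\in e^{\langle t^l,y\rangle}\mathcal G$ have at most $q$ nonzero coefficients in total, where $1\le q\le q_0$. Let $I$ consist of $q$ coordinates outside $I_0$, and let $i$ be the first of them in the common order. Then
$$\Big\|\sum_l\gamma_lf_l\Big\|_{I_0\cup I}\ \ge\ X:=\max_l\,(\rho^l_i)^{(r+2)q}\|f_l\|_{I_0}.$$

We use induction on $q$. Let $l^*$ attain the maximum. If all other $f_l$ have zero coefficients, the claim follows from $\gamma_{l^*}\ge1/2$. This covers $q=1$, since the case $X=0$ is trivial.

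Otherwise, let $u$ be the $i$-th coordinate of a frequency that occurs in some $f_l$ with $l\ne l^*$. The sums $f'_l=(\mathsf S_i-e^u)f_l$ have at most $q-1$ nonzero coefficients in total. At points with $y_i=0$,
$$\Big|(\mathsf S_i-e^u)\sum_l\gamma_lf_l-\sum_l\gamma_lf'_l\Big|\le\sum_l(\rho_i^l)^N\|f_l\|\le C\kappa_0X.$$
By disjointness and Lemma B.1, $\|f'_{l^*}\|_{I_0}\ge(\rho_i^{l^*})^r\|f_{l^*}\|_{I_0}/C$. The remaining coordinates of $I$ have radii at least $\rho^{l^*}_i$. The induction hypothesis therefore gives
$$\Big\|\sum_l\gamma_lf'_l\Big\|_{I_0\cup I\setminus\{i\}}\ge\frac{X}{C\kappa_0^2}.$$
Since $\mathsf S_i-e^u$ is a bounded operator, the claim follows for small $\kappa_0$.

Any $d+1$ elements of $\mathcal V$ are linearly dependent. So there is $\alpha\ne0$ such that the functions $f_l=\alpha_lg_le^{\langle t^l,y\rangle}$ satisfy $\|\sum_l\gamma_lf_l\|\le\sum_l|\alpha_l|(\rho_i^l)^N$. The claim with $q=q_0$ bounds the same norm below by $\max_l|\alpha_l|(\rho_i^l)^{N-1}/C$. This is a contradiction for small $\kappa_0$. ∎

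## B.2 Proof of the Theorem

We first construct a finite set $\mathcal A$, and then approximate the exponential relative to the distance from it. Hypothesis (3.1) will give a relation at a single array $\mathbf t$, with slowly varying coefficients. Eliminating terms from this relation produces a witness, which forces the coefficients to be almost constant.

**Step I: the set $\mathcal A$.** A *history* consists of subcubes $Q_0\supset\dots\supset Q_q$ of $\{0,1\}^S$, with $q<K$, and coordinates $i_1,\dots,i_q$. We require that $i_l$ is free in $Q_{l-1}$ and fixed to zero in $Q_l$. Let $A_{b,i}$ denote row $i$ of $A_b$, and define
$$\Lambda_0=\{0\},\qquad\Lambda_l=\Lambda_{l-1}+\Lambda_{l-1}+\{0,A_{1,i_l},\dots,A_{k,i_l}\}.$$
Let $\mathcal G_l$ be the span of the exponentials with frequencies in $\Lambda_l$. Let $\mathcal V_0$ be the restriction of $\mathcal L$ to $Q_0$. Let $\mathcal V_l$ be the span, on $Q_l$, of the functions $g\cdot v$ and $g\cdot\mathsf S_{i_l}v$ with $g\in\mathcal G_l$ and $v\in\mathcal V_{l-1}$.

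There are $r\le d$, depending only on $K$, with $|\Lambda_l|\le r$ and $\dim\mathcal V_l\le d$. All frequencies are bounded by $2^KL$. Take $N$ and $M_2$ from Lemma B.3, and put
$$N_1=N+1,\qquad N_2=K(N_1+1)+3.$$

For every history, every subcube of $Q_q$ of dimension $M_2$, and all $a,b$, apply Lemma B.3 twice with $\mathcal G=\mathcal G_q$: once with $\mathcal V=\mathcal V_q/W_a$, and once with $\mathcal V=(W_b/W_a)\mathcal G_q$. Let $\mathcal A$ be the union of the resulting sets and $\{0\}$. Its size is bounded, and it does not depend on $\mathbf t$.

Step IV will repeat the following operation at most $K-1$ times: fix $M_2$ coordinates, and then apply Lemma B.2 at most $K^2$ times. Choose $m_0$ so large that, starting from $m_0$ free coordinates, at least $M_2$ always remain. Then $m_0$ depends only on $K$ and $L$. Put $\bar h=Km_0+1$.

Let $\kappa$ be a small constant. In the rest of the proof, $C$ does not depend on $\kappa$, whereas $C'$ may. We choose $\kappa$ small compared with every $1/C$, and then $D$ large compared with every $C'$.

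**Step II: radii and weights.** A *path from $b$* consists of distinct components $b=b_0,\dots,b_n$ and numbers $u_0,\dots,u_n\in\mathcal A$. Its *gaps* at coordinate $j$ are
$$t_{b_l,j}-t_{b_{l+1},j}-u_l\quad(0\le l<n)\qquad\text{and}\qquad t_{b_n,j}-u_n .$$
Let $d_{b,j}$ be the minimum, over these paths, of the sum of the absolute gaps. Let $\mathcal A'$ be the set of sums of at most $K$ elements of $\mathcal A$. Then
$$\operatorname{dist}(t_{b,j},\mathcal A')\le d_{b,j}\le\operatorname{dist}(t_{b,j},\mathcal A),\qquad d_{a,j}\le d_{b,j}+\operatorname{dist}(t_{a,j}-t_{b,j},\mathcal A). \tag{B.2}$$
For the last inequality, prepend $a$ to a shortest path from $b$, or take the tail of that path if it visits $a$.

Define rational functions of $\mathbf t$ by
$$\rho_{b,j}=\kappa\Big(\sum_{\text{paths from }b}\frac1{\theta+\text{sum of squared gaps at }j}\Big)^{-1}.$$
They satisfy
$$\kappa(\theta+d_{b,j}^2)/C\le\rho_{b,j}\le\kappa(\theta+d_{b,j}^2)\le C\kappa. \tag{B.3}$$

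There is a polynomial $\mathsf e$, with degree and coefficients at most $C'$, such that
$$|e^{t_{b,j}}-\mathsf e(t_{b,j})|\le\rho_{b,j}^{N_2}\quad\text{for all }\mathbf t,b,j. \tag{B.4}$$
Indeed, Hermite interpolation gives $e^t=\mathsf e_0(t)+\psi(t)\prod_{u\in\mathcal A'}(t-u)^{2N_2}$. Here $\mathsf e_0$ has bounded degree and coefficients, and $\psi$ is a divided difference of the exponential. Thus $\psi$ is entire and is bounded on each disc, uniformly in the nodes. Replace $\psi$ by a Taylor polynomial with error at most $(\kappa/C)^{N_2}$, and use (B.2) and (B.3).

Next define
$$Y_a=\sum_{(G_b)}\ \prod_b\prod_{j\in G_b}\rho_{b,j},\qquad\omega_a=Y_a^{N_2}.$$
The sum is over disjoint sets $G_1,\dots,G_k\subset S$ with $|G_a|=m_0+1$ and $|G_b|=m_0$ for $b\ne a$. Given $a$ and $\mathbf t$, let $(G_b)$ give the largest summand, and put $H=\bigcup_bG_b$. Then $|H|\le\bar h$, and
$$\frac{\omega_a}{\omega_b}\,\rho_{b,j'}^{N_2}\le C\rho_{a,j}^{N_2}\qquad\text{for all }b,\ \ j\in G_a,\ \ j'\in\{j\}\cup(S\setminus H). \tag{B.5}$$
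To see this, remove $j$ from $G_a$ and add $j'$ to $G_b$. The result is a summand of $Y_b$, so $Y_b\ge Y_a\rho_{b,j'}/(C\rho_{a,j})$.

**Step III: a relation at one point.** For $\sigma\in\{\pm1\}^S$, put
$$v_{b,\sigma}(y)=W_b(y)\prod_j\big(\mathsf e(t_{b,j})+\sigma_j\rho_{b,j}^{N_2}\big)^{y_j}.$$
By (B.4) and multilinearity, $F_{b,t_b}$ is a convex combination of the $v_{b,\sigma}$. Let $V(\mathbf t)$ be the matrix whose columns are the orthogonal projections of the vectors $v_{b,\sigma}/\omega_b$ onto $\mathcal L^\perp$. Put
$$\zeta=\theta^{2N_2},\qquad\Pi(\mathbf t)=V^\top V(V^\top V+\zeta^2I)^{-1}.$$

We claim that $\|\Pi(\mathbf t)\alpha\|_2\le\kappa$ for some $\mathbf t$ and some probability vector $\alpha$. Suppose not. Then every $\Pi(\mathbf t)$ lies in the compact set of symmetric matrices $0\preceq\Pi\preceq I$ whose columns have convex hull at Euclidean distance at least $\kappa$ from the origin. The point $n(\Pi)$ of this hull nearest to the origin is continuous in $\Pi$, and all entries of $\Pi\,n(\Pi)$ are at least $\kappa^2$. By the Weierstrass theorem, there is a polynomial map $\tilde n$, depending only on $\kappa$ and the matrix size, such that all entries of $\Pi\,\tilde n(\Pi)$ are at least $\kappa^2/2$ on this set. Hence
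$$\Psi(\mathbf t)=V(V^\top V+\zeta^2I)^{-1}\tilde n(\Pi)\in\mathcal L^\perp\qquad\text{satisfies}\qquad\langle\Psi,F_{b,t_b}\rangle\ge\kappa^2\omega_b/2\ \text{ for all }b,\mathbf t.$$

The function $\Psi$ is built from $\mathbf t$ by at most $C'$ arithmetic operations, and every divisor is at least $\theta^{C'}$. Clearing denominators gives a polynomial map $\widetilde\Psi$ into $\mathcal L^\perp$. It has degree at most $C'$ and coefficients at most $\theta^{-C'}$, and it satisfies $\langle\widetilde\Psi,F_{b,t_b}\rangle\ge\theta^{C'}$. Integrate against $\mu_b$ and sum over $b$. By (3.1), we get $\theta^{C'}\le\theta^{D-C'}$, which is false for large $D$. This proves the claim.

Fix such $\mathbf t$ and $\alpha$, and let $\alpha'=(I-\Pi)\alpha$. Then $\|V\alpha'\|_2\le\zeta$ and $\|\alpha'-\alpha\|_2\le\kappa$. The numbers $u_b=\sum_\sigma\alpha'_{b,\sigma}$ are at least $-C\kappa$, and some $a$ has $u_a\ge1/(2K)$. Fix this $a$, take $G_a$ and $H$ from Step II, and write $\rho_j=\rho_{a,j}$ and $F_b=F_{b,t_b}$. Define
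$$\gamma_b=\frac{\omega_a}{u_a\omega_b}\sum_\sigma\alpha'_{b,\sigma}\frac{v_{b,\sigma}}{F_b},\qquad F=\sum_b\gamma_bF_b .$$
By (B.4), $|\partial_j\gamma_b|\le C(\omega_a/\omega_b)\rho_{b,j}^{N_2}$. Together with (B.5), this gives
$$\operatorname{dist}(F,\mathcal L)\le C\zeta,\qquad\gamma_a(0)=1,\qquad-C\kappa\frac{\omega_a}{\omega_b}\le\gamma_b(0)\le C\frac{\omega_a}{\omega_b}, \tag{B.6}$$
$$|\partial_{j'}\gamma_b|\le\rho_j^{N_2-1}\qquad\text{for all }b,\ \ j\in G_a,\ \ j'\in\{j\}\cup(S\setminus H). \tag{B.7}$$

**Step IV: elimination.** We build a history that starts with the subcube $Q_0$ of points supported in $G_a$. At stage $q$ we have a subcube $Q_q$ with free set $G$, a set $B\ni a$ of surviving components, and a function $R_q$ on $Q_q$ such that
$$\Big\|R_q-\sum_{b\in B}\gamma_bF_bg_b\Big\|\le\min_{j\in G}\rho_j^{N_2-1-q(N_1+1)}. \tag{B.8}$$
Here each $g_b\in\mathcal G_q$ is positive on $Q_q$, with $\max g_b\le C\min g_b$ and $\|g_b\|\le C$, and $\|g_a\|=1$. Initially $R_0=F$ and $g_b=1$.

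Let $G^-$ consist of the $M_2$ coordinates of $G$ with the smallest radii. For $i\in G^-$ and $y\in Q_q$ with $y_i=0$, define the slopes
$$\ell_b(y)=\frac{(F_bg_b)(y+e_i)}{(F_bg_b)(y)}\in[1/C,C].$$
We stop if $|\ell_b-\ell_a|\le\rho_i^{N_1}$ for all such $i$ and $y$ and all $b\in B$.

Otherwise, take $i,b,y$ that violate this bound, and fix the coordinates of $G^-$ as in $y$. Set $i_{q+1}=i$. Each function $g_{b'}g_{b''}(\ell_{b'}-\ell_{b''})$ belongs to $\mathcal G_{q+1}$. Apply Lemma B.2 to these functions in turn, starting with the pair $a,b$. We obtain a subcube $Q_{q+1}$ on which $|\ell_b-\ell_a|\ge\rho_i^{N_1}/C$. On it, every difference of slopes either vanishes identically, or has constant sign and varies by at most a factor $C$.

The order of the slopes is thus constant on $Q_{q+1}$. Of the largest and the smallest slope, let $\ell_{b_0}$ be the one farther from $\ell_a$ in supremum norm. All the differences $\ell_{b'}-\ell_{b_0}$ then have the same weak sign, and on $Q_{q+1}$,
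$$|\ell_{b'}-\ell_{b_0}|\le C|\ell_a-\ell_{b_0}|,\qquad|\ell_a-\ell_{b_0}|\ge\rho_i^{N_1}/C .$$
Define
$$R_{q+1}=c\,g_{b_0}\,(\mathsf S_iR_q-\ell_{b_0}R_q),\qquad g^{\rm new}_{b'}=c\,g_{b_0}\,g_{b'}\,(\ell_{b'}-\ell_{b_0}),$$
where the number $c$ makes $g_a^{\rm new}$ positive with norm one. Remove from $B$ the components for which $g^{\rm new}_{b'}$ vanishes, which include $b_0$. The remaining functions have the required properties.

The map $R_q\mapsto R_{q+1}$ sends $\mathcal V_q$ into $\mathcal V_{q+1}$ and has norm at most $C\rho_i^{-N_1}$. By (B.7), it sends $\gamma_{b'}F_{b'}g_{b'}$ to $\gamma_{b'}F_{b'}g_{b'}^{\rm new}$, up to error $C\rho_i^{N_2-1-N_1}$. This bound does not depend on the size of $\gamma_{b'}$. Every coordinate that remains free has radius at least $\rho_i$, so (B.8) holds at stage $q+1$.

The process stops at some $q<K$. By (B.3), each map has norm at most $\theta^{-(N_1+1)}$. Hence
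$$\|R_q\|\le\theta^{-q(N_1+1)}\|F\|,\qquad\operatorname{dist}(R_q,\mathcal V_q)\le\theta^{N_2}\le\min_j\rho_j^{N_1}. \tag{B.9}$$

**Step V: conclusion.** Restrict to a subcube of $Q_q$ with free set $G^-$. For $b\in B$, put $\Gamma_b=F_bg_b/(F_ag_a)\in(0,C]$. The stopping rule gives $|\partial_j\Gamma_b|\le C\rho_j^{N_1}\Gamma_b$. Also,
$$\Gamma_b\,g_a\,e^{\langle t_a-t_b,y\rangle}=(W_b/W_a)\,g_b .$$
After normalization, $(t_a-t_b,\rho)$ is therefore a witness for $(W_b/W_a)\mathcal G_q$. So some $j\in G^-$ has $\operatorname{dist}(t_{a,j}-t_{b,j},\mathcal A)\le\rho_j$. By (B.2) and (B.3), $\rho_j\le\kappa(\theta+2d_{b,j}^2+2\rho_j^2)$, and hence $\rho_j\le C\rho_{b,j}$. Now (B.5) shows that $\omega_a/\omega_b\le C$ for every surviving component.

By (B.6) and (B.7), it follows that $-C\kappa\le\gamma_b\le C$ for $b\in B$, and that $\gamma_a\ge1-C\kappa$. The surviving terms therefore cannot cancel: the function $\gamma=\sum_{b\in B}\gamma_b\Gamma_b$ satisfies
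$$1/2\le\gamma\le C,\qquad|\partial_j\gamma|\le C\rho_j^{N_1}.$$
By (B.8) and (B.9), the function $\gamma F_ag_a$ is within $2\min_{j\in G^-}\rho_j^{N_1}$ of $\mathcal V_q$. Thus $(t_a,\rho)$ is a witness for $\mathcal V_q/W_a$, and some $j\in G_a$ has $d_{a,j}\le\rho_j$. By (B.3), $\rho_j\le\kappa(\theta+\rho_j^2)$, so $\rho_j\le\theta$.

With this $j$, (B.7) gives $|\partial_{j'}\gamma_b|\le\theta^{N_2-1}$ for all components $b$ and all $j'\notin H$. On the other hand, $\|R_q\|\ge1/C$, so (B.9) gives $\|F\|\ge\theta^{K(N_1+1)}=\theta^{N_2-3}$.

Consequently, $F/\|F\|$ is within $C\theta^2$ of a unit vector $f\in\mathcal L$. On each subcube that fixes $H$, its coefficients $\gamma_b/\|F\|$ are constant up to $C\theta^2$ and are bounded by $\theta^{-C'}$. This proves the theorem. ∎

# C Supporting Lemmas

## C.1 Proof of Lemma 2.2

Start with $H=\emptyset$ and $l=R-1$. Call a pair *close* if its couplings outside $H$ differ by less than $\delta_{l+1}$. While the conclusion fails, take one applicable step below and then decrease $l$ by two.

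- If a weight lies in $[\delta_{l+1},\delta_l)$, leave $H$ unchanged. This happens at most $K$ times.
- If a pair is not close and has no $\delta_l$-matching of size $M$, add the vertices of a maximal $\delta_l$-matching to $H$. The pair becomes close.
- If a close pair violates the field condition at some $x_H$, add to $H$ the fewer than $M$ vertices at which its fields differ by at least $\delta_l$.

Close pairs stay close. The run therefore splits into at most $K^2$ periods in which the set of close pairs is constant. Let $H_0$ be the set $H$ at the start of a period. After a step of the third kind, the fields of that pair differ by less than $\delta_l+2p\delta_{l+1}<\delta_{l-1}$, for every assignment that agrees with $x_H$ on $H_0$. This remains true as $H$ grows. The period thus contains at most $K^22^{|H_0|}$ such steps. Each step adds at most $2M$ vertices, so both $|H|$ and the number of steps are bounded in terms of $K$ and $M$. Choose $R$ larger than the bound on $|H|$ and than twice the bound on the number of steps. ∎

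## C.2 Proof of Lemma 2.3

Let $1/\epsilon$ be an integer with $\eta^2/32\le\epsilon\le\eta^2/16$. We maintain a predictor $v(z)$ with entries in $\epsilon\mathbb Z\cap[0,1]$, starting at zero. A cell is the intersection of a part with a level set of $v$, so there are at most $n_1=n_0(1+1/\epsilon)^{2^{|S|}}$ cells. The *violation* of a cell $c$ is the largest absolute entry of $\mathbb E[\mathbb 1_c\,\phi\,(\mathbf 1_y-v)]$ over monomials $\phi$ of degree at most $D$.

In each round, estimate all these expectations to accuracy $\epsilon/n_1$ on fresh samples. Suppose the estimated violations sum to at least $3\epsilon$. In each cell, add $\pm\epsilon\phi$ to the violated entry of $v$, with the sign of the violation, and clip to $[0,1]$. Since $\phi=\pm1$, the predictor stays on the grid. The quantity $\mathbb E\|\mathbf 1_y-v\|_2^2$ starts at one and drops by at least $2\epsilon\cdot2\epsilon-\epsilon^2=3\epsilon^2$. After at most $\epsilon^{-2}$ rounds, the true violations thus sum to at most $4\epsilon$. The predictor is evaluated by replaying the updates.

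Finally, use further samples to keep only cells for which (2.2) can be certified. With polynomially many samples, these include all cells that have probability at least $\eta/(2n_1)$ and satisfy (2.2) with $\eta/2$. The other cells have total probability at most $\eta/2+8\epsilon/\eta\le\eta$. ∎

## C.3 Proof of Lemma 3.2

**A rank bound.** Let $\Delta$ be a square matrix of size $M=r^2+r$ with nonzero diagonal entries. We claim that the matrix $(e^{y^\top\Delta y'})_{y,y'\in\{0,1\}^M}$ has rank greater than $r$.

Put $z_j(y)=e^{(y^\top\Delta)_j}$. Let $\mathcal U_j$ be the span of the multilinear monomials in $z_1,\dots,z_j$, so that $\mathcal U_j=\mathcal U_{j-1}+z_j\mathcal U_{j-1}$. If the rank is at most $r$, then $\mathcal U_j=\mathcal U_{j-1}$ for $r$ consecutive indices $j$. This common space contains the constants and is invariant under multiplication by these $z_j$. It therefore contains the algebra they generate. The dimension of that algebra is the number of values of $y^\top\Delta$ restricted to those $r$ indices. The subset sums of $r$ nonzero vectors take at least $r+1$ values, which is a contradiction.

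We make this quantitative with the Łojasiewicz inequality (Bochnak et al., 1998, Corollary 2.6.7): *if $u,v$ are continuous semialgebraic functions on a compact semialgebraic set, and $v$ vanishes wherever $u$ does, then $|v|^C\le C|u|$ for some $C$.* Apply it in the variables $e^{\Delta_{ij}}$, with $u$ the $(r+1)$-st singular value and $v=\prod_i(e^{\Delta_{ii}}-1)$. If $\Delta$ is bounded and $|\Delta_{ii}|\ge\delta$ for all $i$, this singular value is at least $\delta^C$.

**Removing one term.** Divide $f$ by $W_0$, so that $f_0$ becomes an exponential sum $g$, say of length $r$. Let $F$ be a term of another class. Define
$$D_iv(y)=v(y+e_i)-\frac{F(y+e_i)}{F(y)}\,v(y)\qquad(y_i=0).$$
Take a $\delta$-matching of size $r^2+r$ for that class. We claim that some endpoint $i$ satisfies $\|D_ig\|\ge\delta^C\|g\|$.

Suppose all these norms are at most $\epsilon\|g\|$, with $\epsilon$ small. Consider the subcube through a maximizer of $|g|$ whose free coordinates are the endpoints. On it, $g$ is within $C\epsilon\|g\|$ of $cF$, where $|c|\ge\|g\|/C$. View both functions as matrices indexed by the two sides of the matching. Then $g$ has rank at most $r$, while $F$ is a bounded diagonal rescaling of the matrix above. Hence $\epsilon\ge\delta^C$.

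Apply this $D_i$ to $f$. It is a bounded operator that preserves the coupling matrices on the remaining coordinates. It removes $F$, does not split the other terms of the class of $F$, and at most doubles the number of terms in every other class. Each matching loses at most one pair. Clearing the classes one at a time therefore takes a number of steps bounded in terms of $K$, which determines $M_0$. At the end only the image of $g$ remains, and its norm is at least $\delta^C\|g\|$. This proves (a).

For (b), fix a term of $f_0$. Assign to each other term a distinct coordinate at which the two fields differ by at least $\delta$. The corresponding operator (B.1) annihilates the other terms of $g$, and multiplies the chosen one by at least $\delta^C$ in absolute value. Now use (a). ∎

## C.4 Proof of Lemma 3.3

Apply Lemma 2.2 to the components of $P$ and $Q$ together, with $M=M_0$, $\delta_0=\varepsilon/p$ and $\delta_{l+1}=(\delta_l/p)^{C_4}$. Put $\delta=\delta_l$ and $\nu=\delta_{l+1}$. Choose the exponent in the hypothesis so that its right side is at most $\delta_R\le\nu$. Choose $m_2$ large enough for $H$ and for the sets $S$ below. Write $\approx$ for an $\ell_1$ error of at most $p^2\nu\delta^{-C}$. For large $C_4$, this error is at most $\varepsilon/(2K)$.

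Fix $x_H$, and let $P_\tau$ and $Q_\tau$ be the weighted sums of the components of type $\tau$ in $P$ and $Q$. Let $S$ be a bounded set outside $H$ that separates all pairs of types. For fixed $z=x_{-S}$,
$$P(y\mid z)-Q(y\mid z)=\sum_\tau\Big(\frac{P_\tau(y,z)}{P(z)}-\frac{Q_\tau(y,z)}{Q(z)}\Big).$$
Each summand is within $Cp^2\nu$ of a multiple of the idealized term of its type. Lemma 3.2(b) therefore bounds each summand by $\delta^{-C}$ times the sum of $p^2\nu$ and the norm of the left side. Conditional probabilities are at least $1/C$, so $P\cdot Q_\tau/Q\approx P_\tau$ on the configurations with this $x_H$.

Let component $b$ of $Q$ have type $\tau$. On these configurations, the ratios $w'_bQ_b/Q_\tau\le1$ and $P_\tau/Q_b$ are constant up to factors $1\pm Cp^2\nu$. Hence, for some function $c$,
$$P\pi_b\approx c(x_H)\,Q_b .$$
The hypothesis for the set $H$ gives $P(x)\approx P(x_{-H})\,Q(x)/Q(x_{-H})$. Multiplying by $\pi_b$, we get a function $c'$ with
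$$P\pi_b\approx c'(x_{-H})\,Q_b .$$
Under $Q_b$, the assignment $x_H=(1,\dots,1)$ has conditional probability at least $1/C$ given $x_{-H}$. Comparing the two displays on this event shows that $c'Q_b\approx c(1,\dots,1)\,Q_b$. Thus $P\pi_b$ is close to a constant multiple of $Q_b$. Comparing total masses gives $P\pi_b\approx\mathbb E_P[\pi_b]\,Q_b$. Summing over $b$ completes the proof. ∎

## References

Alon, N. (1998). Piercing $d$-intervals. *Discrete & Computational Geometry* **19** 333–334.

Anandkumar, A., Hsu, D., Huang, F. and Kakade, S. M. (2012). Learning high-dimensional mixtures of graphical models. arXiv:1203.0697.

Ashtiani, H., Ben-David, S. and Mehrabian, A. (2018). Sample-efficient learning of mixtures. In *AAAI*.

Besag, J. (1975). Statistical analysis of non-lattice data. *The Statistician* **24** 179–195.

Bochnak, J., Coste, M. and Roy, M.-F. (1998). *Real Algebraic Geometry*. Springer.

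Bresler, G. (2015). Efficiently learning Ising models on arbitrary graphs. In *STOC*.

Chen, S. and Moitra, A. (2019). Beyond the low-degree algorithm: Mixtures of subcubes and their applications. In *STOC*.

Devroye, L., Mehrabian, A. and Reddad, T. (2020). The minimax learning rates of normal and Ising undirected graphical models. *Electronic Journal of Statistics* **14**.

Feldman, J., O'Donnell, R. and Servedio, R. A. (2008). Learning mixtures of product distributions over discrete domains. *SIAM Journal on Computing* **37** 1536–1564.

Gollakota, A., Gopalan, P., Klivans, A. and Stavropoulos, K. (2023). Agnostically learning single-index models using omnipredictors. In *NeurIPS*.

Gordon, S. L., Mazaheri, B., Rabani, Y. and Schulman, L. J. (2023). Causal inference despite limited global confounding via mixture models. In *CLeaR*.

Gordon, S. L. and Schulman, L. J. (2022). Hadamard extensions and the identification of mixtures of product distributions. *IEEE Transactions on Information Theory* **68**.

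Hébert-Johnson, Ú., Kim, M. P., Reingold, O. and Rothblum, G. N. (2018). Multicalibration: Calibration for the (computationally-identifiable) masses. In *ICML*.

Klivans, A. and Meka, R. (2017). Learning graphical models using multiplicative weights. In *FOCS*.

Liu, A. and Moitra, A. (2021). Settling the robust learnability of mixtures of Gaussians. In *STOC*.

Meilă, M. and Jordan, M. I. (2000). Learning with mixtures of trees. *Journal of Machine Learning Research* **1** 1–48.

Miao, Z., Chen, Y.-C. and Dobra, A. (2023). Bayesian finite mixtures of Ising models. arXiv:2305.00588.

Moitra, A. and Valiant, G. (2010). Settling the polynomial learnability of mixtures of Gaussians. In *FOCS*.

Sly, A. and Sun, N. (2014). Counting in two-spin models on $d$-regular graphs. *Annals of Probability* **42** 2383–2416.

Sood, M. and Shah, D. (2026). Learning mixtures of exponential family. arXiv:2611.15698.

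Vuffray, M., Misra, S., Lokhov, A. Y. and Chertkov, M. (2016). Interaction screening: Efficient and sample-optimal learning of Ising models. In *NeurIPS*.

Wu, S., Sanghavi, S. and Dimakis, A. G. (2019). Sparse logistic regression learns all discrete pairwise graphical models. In *NeurIPS*.
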